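\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prb}{\mathrm{P}}
\newcommand{\supp}{\mathrm{supp}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[thm]

\title{UNIFORM THRESHOLDS FOR SUPPORT DRIVEN REWEIGHTING\\ WITH GAUSSIAN MATRICES AT SUBLINEAR SPARSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much an accurate support estimate and coefficient decay can help reweighted $\ell_1$ minimization when one Gaussian matrix must work for all signals. The measurements are noiseless and the sparsity satisfies $\log N\ll k\ll N$. We prove a lower bound for every scheme that solves up to $(N/k)^\gamma$ weighted $\ell_1$ problems, for a small $\gamma>0$, and computes each weight from its own column and the history of the run. For initial estimates of size $k$ and accuracy $\alpha\in[1/2,1)$, the bound gives an explicit sharp threshold. Above it, one weighted problem recovers every signal. Below it, no such scheme raises the worst-case accuracy by more than $o(1)$. We then show that iteration does help on signals that decay by a sufficiently small factor every $\beta k$ entries. There a simple support driven algorithm needs fewer measurements than $\ell_1$ minimization, and its leading constant is optimal among these schemes as the factor tends to zero. For geometric decay at rate $\lambda/k$, with $\lambda$ large, the best possible gain is of order $\log\lambda$.
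\end{abstract}

\section{Introduction}

Compressed sensing reconstructs a sparse signal from far fewer linear measurements than it has entries \cite{Don,CRT}.

Let $x\in\R^N$ have at most $k$ nonzero entries and let $y=Ax$, where $A$ is an $n\times N$ Gaussian matrix. The standard decoder minimizes $\|u\|_1$ subject to $Au=y$. Donoho and Tanner \cite{DT} showed that, for $k\ll N$, about $2k\log(N/k)$ measurements suffice for a fixed signal. About $2ek\log(N/k)$ suffice for \emph{uniform} recovery, that is, for all signals at once.

When an estimate $T$ of the support is available, one can lower the weights on $T$ in
\begin{equation}\label{eq:w}
\mathop{\mathrm{minimize}}_{u\in\R^N}\ \|u\|_{1,\mathrm w}:=\sum_i \mathrm w_i|u_i|\quad\text{subject to}\quad Au=y,
\end{equation}
see \cite{VL,FMSY}. Suppose that $|T|=k$ and that a fraction $\alpha\ge1/2$ of $T$, called its \emph{accuracy}, lies in the support. Mansour and Saab \cite[Cor.~17]{MS} showed that about $2(1+\sqrt{2-2\alpha})^2k\log(N/k)$ measurements then suffice for all pairs $(x,T)$.

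The weights can also be learned from earlier solutions, as in IRL1 \cite{CWB} and iterative support detection \cite{WY}. Khajehnejad et al.\ \cite{KXAH} proved that one reweighting improves on $\ell_1$ minimization for random signals with suitable amplitude distributions. In the other direction, Davies and Gribonval \cite{DG} constructed matrices with restricted isometry constant $\delta_{2k}$ near $1/\sqrt2$ on which reweighting fails.

Mansour and Y{\i}lmaz \cite{MY} combined support estimates with iteration in the support driven reweighted $\ell_1$ algorithm (SDRL1). It puts constant weights on the current estimate and on its intersection with the previous one. Their Proposition 3.1 is a uniform statement: under a restricted isometry condition and a decay condition, a weighted problem turns an estimate with accuracy above $50\%$ into a more accurate one. They offered this as a step towards a proof that SDRL1 outperforms $\ell_1$ minimization.

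In this paper, we find how far this approach can go for Gaussian matrices with $\log N\ll k\ll N$. Section \ref{sec:schemes} defines a class of schemes that contains IRL1, SDRL1 and every rule for combining their support estimates. Section \ref{sec:results} gives two thresholds, which are sharp within this class for up to $(N/k)^\gamma$ iterations. First, when the accuracy is at least $50\%$, iterating gains nothing in the worst case over a single problem with zero weights on $T$. Second, on sufficiently fast decaying signals, a simplified SDRL1 outperforms $\ell_1$ minimization uniformly, and no scheme in the class has a better leading constant. The main contribution is the lower bound behind both results, which holds for adaptively chosen weights. Section \ref{sec:num} evaluates the constants.

\section{Iterative reweighting schemes}\label{sec:schemes}

We first describe the schemes covered by the lower bound, and then the algorithm that attains it. The columns of $A$ are denoted by $a_i$, and $A_J$ consists of the columns indexed by $J$.

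\subsection{The general scheme}

A \emph{scheme} is an instance of Algorithm \ref{alg:gen}. The rules $\varphi_j\ge0$ are arbitrary measurable functions. They may depend on all the parameters of the problem and need not be efficiently computable. We say that an index is \emph{detected} if it lies in the support of at least one iterate.

\begin{algorithm}[h]\caption{A reweighting scheme with $R$ steps}\label{alg:gen}
\begin{algorithmic}[1]
\STATE \textbf{Input} $y=Ax$ and an estimate $T$, possibly empty
\STATE \textbf{Initialize} the history $H_0=(y,T,A_T)$
\FOR{$j=1,\dots,R$}
\STATE $\mathrm w_i=\varphi_j(i,a_i,H_{j-1})$ for all $i$
\STATE $x^{(j)}=$ the solution of \eqref{eq:w}
\STATE $H_j=(H_{j-1},x^{(j)},A_{\supp(x^{(j)})})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties in \eqref{eq:w} are broken lexicographically: $\mathrm w_i$ is replaced by $\mathrm w_i+\epsilon^i$ with $\epsilon>0$ sufficiently small. The solution is then unique, independent of $\epsilon$, and has at most $n$ nonzero entries. Indeed, the extreme minimizers are among the finitely many feasible vectors supported on independent columns. For small $\epsilon$, any two of these minimizers have the same absolute values, and if they differed their midpoint would be cheaper.

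IRL1 and SDRL1 are schemes, since their weights depend only on earlier iterates. A scheme may also use the correlation of $a_i$ with $y$ or with any residual computed from the history. Some restriction is unavoidable, because a rule that has seen all of $A$ can find the sparsest solution by exhaustive search. For the same reason, $R$ has to be limited.

\subsection{A support driven algorithm with zero weights}

Algorithm \ref{alg:sd} is SDRL1 with both reduced weights equal to zero and with an estimate of fixed size. It is also a form of iterative support detection \cite{WY}.

\begin{algorithm}[h]\caption{Support driven reweighting with parameters $k$ and $m$}\label{alg:sd}
\begin{algorithmic}[1]
\STATE \textbf{Input} $y=Ax$
\STATE \textbf{Initialize} $T=\emptyset$
\FOR{$j=1,\dots,R$}
\STATE $x^{(j)}=\arg\min_u\|u_{T^c}\|_1$ subject to $Au=y$
\STATE $T=$ the indices of the $k-m$ largest entries of $x^{(j)}$ in magnitude
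\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:results}

Throughout, $A$ has independent $\mathcal N(0,1)$ entries, $L=\log(N/k)$, and $N\to\infty$ with
\begin{equation}\label{eq:regime}
k/N\to0,\qquad k/\log N\to\infty,\qquad n=(2c+o(1))\,kL
\end{equation}
for a constant $c>0$. We write w.h.p.\ for ``with probability tending to one''.

Let $I(r)=r-1-\log r$. For $\beta>0$ and $\tau\ge0$, let $r_0\in(0,1)$ solve $cI(r_0)=\beta$, and put
\[
\Phi(c;\tau,\beta)=\frac{c\,r_0}{\beta}\,e^{-\tau/c}.
\]
This function is continuous and increases strictly from $0$ to $\infty$ with $c$. We define $c_*(\tau,\beta)$ as the root of $\Phi=1$. For example, $c_*(0,1)=e$.

\subsection{The thresholds}

\begin{thm}[Accuracy]\label{thm:acc}
Assume \eqref{eq:regime}. Let $s_0\ge k/2$ be integers with $s_0/k\to\alpha<1$.
\begin{enumerate}
\item[(i)] Let $c>c_*(1,1-\alpha)$. Then w.h.p., for every $T$ of size $k$ and every $k$-sparse $x$ with $s_0$ nonzero entries in $T$, the unique minimizer of $\|u_{T^c}\|_1$ subject to $Au=Ax$ is $x$.
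\item[(ii)] Let $c<c_*(1,1-\alpha)$. There is $\gamma>0$ such that, for every scheme with $R\le(N/k)^\gamma$, the following holds w.h.p. There are a set $T$ of size $k$ and a signal $x$ with $k$ nonzero entries, exactly $s_0$ of them in $T$, for which the scheme detects at most $k(k/N)^\gamma$ indices of $\supp(x)\setminus T$.
\end{enumerate}
\end{thm}

\begin{rem}
In (ii), every estimate of size $k$ drawn from $T$ and the supports of the iterates has accuracy at most $\alpha+o(1)$. If $k\le N^{\gamma/2}$, not one missing index is detected. The pair $(x,T)$ depends on $A$, as is appropriate for testing a uniform guarantee such as \cite[Prop.~3.1]{MY}. We do not determine the threshold for $\alpha<1/2$.
\end{rem}

Next, let $|x(1)|\ge|x(2)|\ge\cdots$ be the sorted magnitudes of $x$. For $0<\theta<1$, define
\[
\mathcal D(m,\theta)=\{x\ k\text{-sparse}:\ |x(i+m)|\le\theta|x(i)|\text{ for all }i\}.
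\]

\begin{thm}[Decay]\label{thm:dec}
Assume \eqref{eq:regime}. Fix $\beta\in(0,1)$ and let $m=\lceil\beta k\rceil$.
\begin{enumerate}
\item[(i)] Let $c>c_*(1-\beta,\beta)$. There are $\theta>0$ and $R$, depending only on $c$ and $\beta$, such that w.h.p.\ Algorithm \ref{alg:sd} recovers every $x\in\mathcal D(m,\theta)$ in $R$ steps.
\item[(ii)] Let $c<c_*(1-\beta,\beta)$. There is $\gamma>0$ such that, for every $\theta$ and every scheme with $R\le(N/k)^\gamma$, w.h.p.\ some $x\in\mathcal D(m,\theta)$ is not recovered. This holds even if the scheme is given the positions of the $k-m$ largest entries.
\item[(iii)] We have $c_*(1-\beta,\beta)<e$. For $c<e$ and every $\theta$, w.h.p.\ some $x\in\mathcal D(m,\theta)$ is not the unique solution of unweighted $\ell_1$ minimization.
\end{enumerate}
\end{thm}

\begin{cor}[Geometric decay]\label{cor:geo}
Assume \eqref{eq:regime}, fix $\epsilon\in(0,1)$, and let $\lambda$ be a sufficiently large constant. If $c\ge(1+\epsilon)/\log\lambda$, then w.h.p.\ Algorithm \ref{alg:sd}, with a suitable $m$ and a constant $R$, recovers all of $\mathcal D(1,e^{-\lambda/k})$. If $c\le(1-\epsilon)/\log\lambda$, there is $\gamma>0$ such that every scheme with $R\le(N/k)^\gamma$ w.h.p.\ fails on some signal in this class.
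\end{cor}

\subsection{A lower bound for all schemes}

All the negative statements follow from one construction. Below, $t$ is the size of the estimate, $f$ is its number of false indices, and $m$ is the number of indices that it misses.

\begin{prop}\label{prop:low}
Assume \eqref{eq:regime}. Let $t,m\le k$ and $0\le f\le t/2$ be integers with $t/k\to\tau$, where $\tau>0$ or $t=0$. Let $b\in\R^m$ be a unit vector with positive entries and $k\|b\|_\infty^2\to1/\beta\in(0,\infty)$. Let $\xi_1,\dots,\xi_{t-2f}$ be any real numbers.

If $c<c_*(\tau,\beta)$, there is $\gamma=\gamma(c,\tau,\beta)\in(0,1)$ such that, for every scheme with $R\le(N/k)^\gamma$, w.h.p.\ there are a set $T$ of size $t$ and a signal $x$ with the following properties.
\begin{enumerate}
\item[(a)] Outside $T$, the nonzero entries of $x$ have magnitudes $b_1,\dots,b_m$.
\item[(b)] On $T$, $f$ entries of $x$ are zero, $f$ are nonzero, and the others are within distance $1$ of $\xi_1,\dots,\xi_{t-2f}$.
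\item[(c)] The scheme detects at most $k(k/N)^\gamma$ indices of $\supp(x)\setminus T$.
\end{enumerate}
\end{prop}

\begin{rem}
We plant a hard pair $(x,T)$ while changing the law of $A$ only slightly. This strategy is known as quiet planting \cite{AC}. It was applied to restricted isometries in \cite{DKWB}, and the truncated second moment method that we use for it appears in \cite{PWBM}. The difficulty here is that the scheme sees $A_T$, which carries part of the planted structure. We choose the entries of $x$ on $T$ to mask this structure, and the mask is what requires $f\le t/2$.
\end{rem}

\paragraph{The planted model.}
Since $\Phi<1$, we can fix $r\in(r_0,1)$ so close to $r_0$ that
\begin{equation}\label{eq:par}
\Delta:=re^{-\tau/c}\quad\text{satisfies}\quad c\Delta<\beta,\qquad\text{while}\quad cI(r)<\beta.
\end{equation}
Put $\rho=\sqrt{r-\Delta}$. Choose a uniformly random list of $t+m$ distinct indices. The first $t$ form $T$ and the others form $M$. Let $v$ have entries $\pm t^{-1/2}$ on $T$, and let $z$ have entries $\pm b_1,\dots,\pm b_m$ on $M$. Both vectors vanish elsewhere, and all signs are independent and uniform. If $t=0$, then $v=0$ and $\rho=0$.

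Denote these choices by $\pi$. Given $\pi$, draw the rows of $A$ independently from $\mathcal N(0,\Sigma)$, where
\[
\Sigma=\mathrm{Id}+\rho(vz^\top+zv^\top)-(1-r)zz^\top.
\]
The matrix $\left(\begin{smallmatrix}1&\rho\\ \rho&r\end{smallmatrix}\right)$ has determinant $\Delta$ and trace less than $2$. Hence the eigenvalues of $\Sigma$ lie in $[\Delta/2,2)$.

\begin{lem}\label{lem:quiet}
In the planted model, the total variation distance between the law of $A$ and the standard Gaussian law tends to zero.
\end{lem}

\begin{proof}
For $J\subseteq T\cup M$, let $\Lambda_{\pi,J}$ be the likelihood ratio of $A_J$ given $\pi$ with respect to the standard Gaussian law. Put $\Lambda_\pi=\Lambda_{\pi,T\cup M}$. With $p=\|v_J\|_2^2$ and $q=\|z_J\|_2^2$, the formula for Gaussian relative entropy gives
\[
\E[\log\Lambda_{\pi,J}\mid\pi]=\tfrac n2F(p,q),\qquad F(p,q)=-(1-r)q-\log\bigl(1-(1-r)q-\rho^2pq\bigr).
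\]
The function $F$ is convex in each variable separately, with $F(p,0)=0$, $F(0,1)=I(r)$ and $F(1,1)=I(r)+\tau/c$. Therefore, with $\eta=(\beta-cI(r))/(\beta+\tau)\in(0,1)$,
\[
cF(p,q)\le q\,(cI(r)+p\tau)=(1-\eta)\beta q+\tau q(p-\eta)\le(1-\eta)(\beta q+\tau p).
\]
Since $k(\beta q+\tau p)\le(1+o(1))|J|$, the mean of $\log\Lambda_{\pi,J}$ is at most $(1-\eta+o(1))|J|L$.

Given $\pi$, the variable $\log\Lambda_{\pi,J}$ is a sum of $n$ independent quadratic polynomials, each in at most two standard Gaussians and with bounded coefficients. Fix a small $\delta>0$. By Bernstein's inequality and a union bound, the event
\[
G_\pi=\{\Lambda_{\pi,J}\le e^{(1-\eta/2)|J|L}\text{ for all }J\subseteq T\cup M\text{ with }|J|\ge\delta k\}
\]
fails with probability at most $4^ke^{-\Omega(n)}=o(1)$.

Let $Z$ be the average of $\Lambda_\pi1_{G_\pi}$ over $\pi$, and let $\E_0$ denote expectation for standard Gaussian $A$. The density of $A$ in the planted model is at least $Z$, and $\E_0Z\to1$. It thus suffices to show that $\E_0Z^2\le1+o(1)$.

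Take independent $\pi,\pi'$, let $J$ be their set of common indices, and put $j=|J|$. We must bound the average of $W=\E_0[\Lambda_\pi\Lambda_{\pi'}1_{G_\pi}1_{G_{\pi'}}]$. We claim that
\begin{equation}\label{eq:W}
W\le e^{(1-\eta/2)jL}.
\end{equation}
For standard Gaussian $A$, the ratios $\Lambda_\pi$ and $\Lambda_{\pi'}$ are independent given $A_J$, with conditional means $\Lambda_{\pi,J}$ and $\Lambda_{\pi',J}$. If $j\ge\delta k$, we keep only the constraint on $\Lambda_{\pi,J}$ from $G_\pi$, and \eqref{eq:W} follows.

Suppose that $j<\delta k$, and let $\Gamma=[v\ z]^\top[v'\ z']\in\R^{2\times2}$. The entries of $v$ and $z$ are $O(k^{-1/2})$, so $\|\Gamma\|_F=O(j/k)$. Since $\|\Sigma-\mathrm{Id}\|<1$, Gaussian integration gives, for small $\delta$,
\begin{equation}\label{eq:W2}
W\le\det\bigl(\mathrm{Id}-(\Sigma-\mathrm{Id})(\Sigma'-\mathrm{Id})\bigr)^{-n/2}\le(1-\|\Gamma\|^2)^{-n}\le e^{2n\|\Gamma\|_F^2}.
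\end{equation}
The last exponent is $O(\delta jL)$, so \eqref{eq:W} holds if $\delta$ is small enough.

The probability that $|J|=j\ge1$ is at most $\binom{2k}j(2k/N)^j\le(4ek/j)^je^{-jL}$. By \eqref{eq:W}, the overlaps $j>k/L^2$ contribute at most $\sum_{j\ge1}(4eL^2e^{-\eta L/2})^j=o(1)$.

For $j\le k/L^2$, fix the indices and average over the signs. Each entry $\Gamma_{il}$ is a Rademacher sum with variance at most $\sigma^2=O(j/k^2)$. By \eqref{eq:W2} and H\"older's inequality, the average of $W$ is at most
\[
\max_{i,l}\E e^{8n\Gamma_{il}^2}\le(1-16n\sigma^2)^{-1/2}=1+O(1/L).\qedhere
\]
\end{proof}

One weighted problem might detect many indices of $M$ at once. The next lemma shows that it is enough to rule out sets of one small size. For $D\subseteq M$, the \emph{$D$-run} is the run of the scheme on the same $(y,T)$ with the columns in $M\setminus D$ deleted.

\begin{lem}\label{lem:pivot}
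Suppose that $N-m\ge n$, that any $n$ columns of $A$ are independent, and that $y$ is not in the span of any $n-1$ columns that omit an index of $M$. If the scheme detects at least $d\ge1$ indices of $M$, then there is $D\subseteq M$ with $|D|=d$ such that the $D$-run detects all of $D$.
\end{lem}

\begin{proof}
Let $j$ be the first step by which at least $d$ indices of $M$ are detected. Let $D_0$ be the set of those detected earlier, so $|D_0|<d$. For $D\supseteq D_0$, the $D$-run reproduces the first $j-1$ iterates, since they remain feasible. It therefore uses the same weights at step $j$. Let $x[D]$ be its $j$th iterate. All costs and weights below include the tie-breaking perturbation.

Call $D\supseteq D_0$ \emph{closed} if $D\setminus D_0\subseteq\supp(x[D])$. The set $D_0$ is closed. Among closed sets with fewer than $d$ elements, choose $D$ for which $x[D]$ has the least cost. Then $x[D]\ne x^{(j)}$ by the definition of $j$.

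Since $D\ne M$, the vector $x[D]$ has exactly $n$ nonzero entries. So there is a unique $\nu$ with $\langle a_i,\nu\rangle=\mathrm w_i\,\mathrm{sign}(x[D]_i)$ on its support. By duality, $x[D]$ is optimal on a set of columns containing its support if and only if $|\langle a_i,\nu\rangle|\le\mathrm w_i$ on that set. Hence this inequality fails for some $i\in M\setminus D$, and $x[D\cup\{i\}]$ is strictly cheaper than $x[D]$.

The set $D'=D_0\cup(M\cap\supp(x[D\cup\{i\}]))$ satisfies $x[D']=x[D\cup\{i\}]$, so it is closed. The choice of $D$ forces $|D'|\ge d$, while $D'\subseteq D\cup\{i\}$ gives $|D'|\le d$. Thus $D'$ is the required set.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Let $\Prb$ denote probability in the planted model. By \eqref{eq:par}, we can fix $\mu\in(0,1)$ with $\mu^2>c\Delta/\beta$. Put
\[
\gamma=(1-\mu)^2/9,\qquad d=\lfloor ke^{-\gamma L}\rfloor+1.
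\]
By \eqref{eq:regime}, $dL=o(k)$.

\emph{Step 1: the signal.} Define $\bar x$, supported on $T$, as follows. On the first $2f$ indices of $T$ its entries are $\pm\rho t^{-1/2}$, with uniform signs independent of everything else. Its other entries are $\xi_1,\dots,\xi_{t-2f}$. Set
\[
x=z-\rho v+\bar x.
\]
Let $\mathcal F$ be the event that $\bar x_i=\rho v_i$ for exactly $f$ of the first $2f$ indices. On $\mathcal F$, properties (a) and (b) hold. This event is independent of $(\pi,A)$ and has probability $\binom{2f}f4^{-f}\ge1/(k+1)$. We will show, without conditioning on $\mathcal F$, that
\begin{equation}\label{eq:goal}
\Prb(\text{at least }d\text{ indices of }M\text{ are detected})=o(1/k).
\end{equation}
Then (c) holds w.h.p.\ given $\mathcal F$. Conditioning on $\mathcal F$ does not change the law of $A$, so Lemma \ref{lem:quiet} transfers the existence of $(x,T)$ to the standard Gaussian matrix.

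\emph{Step 2: the missing columns.} Write $y=y_0+A\bar x$ with $y_0=A(z-\rho v)$. A direct computation gives $\Sigma(z-\rho v)=\Delta z$. Hence, given $\pi$, the vector $y_0\sim\mathcal N(0,\Delta\mathrm{Id})$ is independent of $A_{M^c}$, which is standard Gaussian. Let $\mathcal G$ be the $\sigma$-field generated by the index list, $z$, $\bar x$, $y_0$ and $A_{M^c}$. It follows that \emph{the signs of $v$ are independent of $\mathcal G$}. The event
\[
B=\{\|y_0\|_2^2\le\mu^2\beta n/c,\ \ \|A_T\|^2\le2n\}\in\mathcal G
\]
fails with probability $e^{-\Omega(n)}=o(1/k)$.

Fix $d$ of the last $m$ places in the index list, and let $D\subseteq M$ be the indices in those places. Let $E_D$ be the event that the $D$-run detects all of $D$. It is determined by $\mathcal G$ and $A_D$. Put
\[
q=\|z_D\|_2^2\le(1+o(1))\frac d{\beta k},\qquad\zeta=A_Dz_D/\sqrt q.
\]
By Gaussian regression, given $\mathcal G$ and $v$, the matrix $A_D$ has mean $(y_0+\rho Av)z_D^\top$. Its rows are independent, with covariance $\mathrm{Id}-(1-r+\Delta+\rho^2)z_Dz_D^\top=\mathrm{Id}-z_Dz_D^\top$. Thus
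\[
\zeta\sim\mathcal N\bigl(\sqrt q\,(y_0+\rho Av),\,(1-q)\mathrm{Id}\bigr),
\]
and the components of the rows orthogonal to $z_D$ are independent standard Gaussians.

We compare $\Prb$ with two laws $Q_1,Q_0$ of $(\mathcal G,A_D)$. They differ from $\Prb$ only in the law of $\zeta$ given $\mathcal G$, which is $\mathcal N(\sqrt q\,y_0,(1-q)\mathrm{Id})$ under $Q_1$ and $\mathcal N(0,\mathrm{Id})$ under $Q_0$. Under all three laws, the $D$-run receives $y=y_0+A\bar x$.

\emph{Step 3: the probability under $Q_0$.} Under $Q_0$, all undeleted columns are standard Gaussian and independent of $y_0$. Condition on $T$, $\bar x$, $y_0$, the set $M\setminus D$ and the undeleted columns. This determines the $D$-run, which detects at most $nR$ indices. The set $D$ is still uniform among the $d$-subsets of the undeleted indices outside $T$. As in the sampling arguments of linear programming \cite{Cl}, we conclude that
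\[
Q_0(E_D)\le\Bigl(\frac{nR}{N-2k}\Bigr)^d\le e^{-(1-\gamma-o(1))dL}.
\]

\emph{Step 4: from $Q_0$ to $Q_1$.} Let $p=1/\mu$. Gaussian integration gives
\[
\E_{Q_0}\Bigl[\Bigl(\frac{dQ_1}{dQ_0}\Bigr)^p\Bigm|\mathcal G\Bigr]
=\bigl[(1-q)^{p-1}(1+(p-1)q)\bigr]^{-n/2}\exp\Bigl(\frac{p(p-1)q\|y_0\|_2^2}{2(1+(p-1)q)}\Bigr).
\]
The first factor is $e^{O(nq^2)}=e^{o(dL)}$. On $B$ we have $q\|y_0\|_2^2/2\le(\mu^2+o(1))dL$. By H\"older's inequality,
\[
Q_1(E_D\cap B)\le e^{((p-1)\mu^2+o(1))dL}\,Q_0(E_D)^{1-\mu}\le e^{-((1-\mu)^2-\gamma-o(1))dL}=e^{-(8\gamma-o(1))dL}.
\]

\emph{Step 5: from $Q_1$ to $\Prb$.} If $t=0$, these laws coincide. Otherwise, given $\mathcal G$, the law $\Prb$ is a mixture of shifts of $Q_1$ over the uniform signs of $v$. Let $v'$ have independent signs on the same set $T$. On $B$,
\[
\E_{Q_1}\Bigl[\Bigl(\frac{d\Prb}{dQ_1}\Bigr)^2\Bigm|\mathcal G\Bigr]
=\E_{v,v'}\exp\Bigl(\frac{\rho^2q}{1-q}\langle Av,Av'\rangle\Bigr)
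\le\exp\Bigl(\frac{(2q)^2(2n)^2}{2t}\Bigr).
\]
Here we averaged over $v$ first and used $\cosh s\le e^{s^2/2}$. The exponent is $O(d^2L^2/k)=o(dL)$. By the Cauchy--Schwarz inequality, $\Prb(E_D\cap B)\le e^{-(4\gamma-o(1))dL}$.

\emph{Step 6: the union bound.} The hypotheses of Lemma \ref{lem:pivot} hold almost surely, since $A$ has a density given $x$, and $x$ has no zero entry on $M$. There are $\binom md\le(ek/d)^d\le e^{(\gamma+o(1))dL}$ choices of places. Hence the probability in \eqref{eq:goal} is at most $\Prb(B^c)+e^{-(3\gamma-o(1))dL}$. This is $o(1/k)$, because $k\le de^{\gamma L}\le e^{(\gamma+o(1))dL}$.
\end{proof}

\subsection{Matching recovery guarantees}

We say that $A$ has the property $\mathrm{NSP}(t,m,\kappa)$ if
\[
\|h_M\|_1<\kappa\|h_{(T\cup M)^c}\|_1
\]
for all nonzero $h\in\ker A$ and all disjoint $T,M$ with $|T|\le t$ and $|M|\le m$. This is the truncated null space property of \cite{WY}.

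\begin{prop}\label{prop:nsp}
Assume \eqref{eq:regime}, $t/k\to\tau\ge0$ and $m/k\to\beta>0$. If $0<\kappa\le1$ and $\kappa^2\Phi(c;\tau,\beta)>1$, then w.h.p.\ $A$ has $\mathrm{NSP}(t,m,\kappa)$.
\end{prop}

\begin{rem}
We use two facts about a closed convex cone $\mathcal C\subseteq\R^N$ that is not a subspace. Let $V$ be distributed according to its conic intrinsic volumes, and let $g\sim\mathcal N(0,\mathrm{Id})$. The Crofton formula \cite{ALMT} gives $\Prb(\ker A\cap\mathcal C\ne\{0\})\le2\Prb(V>n)$. The Steiner formula \cite{MT} says that $\mathrm{dist}^2(g,\mathcal C^\circ)$ has the mixed law $\chi^2_V$, where $\mathcal C^\circ$ is the polar cone. By Markov's inequality, for $0<\epsilon<1$,
\begin{equation}\label{eq:cone}
\Prb(\ker A\cap\mathcal C\ne\{0\})\le2\epsilon^{n/2}\,\E\exp\Bigl(\frac{1-\epsilon}2\,\mathrm{dist}^2(g,\mathcal C^\circ)\Bigr).
\end{equation}
\end{rem}

\begin{proof}[Proof of Proposition \ref{prop:nsp}]
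It suffices to treat $|T|=t$ and $|M|=m$. Fix $r\in(0,r_0)$, so that $cI(r)>\beta$. There are $e^{(\beta+o(1))kL}$ vectors $z$ with $m$ entries $\pm m^{-1/2}$ and all others zero. Since $\Prb(\chi^2_n\le rn)\le e^{-nI(r)/2}$, w.h.p.\ all of them satisfy $\|Az\|_2^2\ge rn$.

Fix such a $z$, with support $M$, and a set $T$ disjoint from $M$. Put $W=(T\cup M)^c$. Let $E$ be the event that some nonzero $h\in\ker A$ satisfies $\sqrt m\langle z,h\rangle\ge\kappa\|h_W\|_1$. If the property fails, then $E$ occurs for some pair $(T,z)$.

For a small $s>0$, let $\Prb_s$ be the law of $A(\mathrm{Id}+(s^{-1}-1)zz^\top)$. Then $d\Prb/d\Prb_s=s^{-n}\exp(-(1-s^2)\|Az\|_2^2/2)$, so
\begin{equation}\label{eq:tilt}
\Prb(E,\ \|Az\|_2^2\ge rn)\le s^{-n}e^{-(1-s^2)rn/2}\,\Prb_s(E).
\end{equation}
A change of variables shows that $\Prb_s(E)=\Prb(\ker A\cap\mathcal C\ne\{0\})$, where
\[
\mathcal C=\{h:\ s\sqrt m\langle z,h\rangle\ge\kappa\|h_W\|_1\}.
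\]
The polar cone contains $\sqrt{2L}\,(u-s\sqrt m\,z/\kappa)$ for every $u$ supported on $W$ with $\|u\|_\infty\le1$. Therefore
\[
\mathrm{dist}^2(g,\mathcal C^\circ)\le\bigl\|g_{T\cup M}+s\sqrt{2Lm}\,z/\kappa\bigr\|_2^2+\sum_{i\in W}(|g_i|-\sqrt{2L})_+^2.
\]
In the expectation in \eqref{eq:cone}, the first term contributes a factor of at most $\epsilon^{-(t+m)/2}\exp(s^2mL/(\kappa^2\epsilon))$. Each $i\in W$ contributes a factor of at most $1+\epsilon^{-1/2}k/N$.

Take $\epsilon=s^2\beta/(\kappa^2c)$. Then $\Prb_s(E)\le\epsilon^{n/2}e^{(c+o(1))kL}$, and \eqref{eq:tilt} is at most $e^{-(\Psi-o(1))kL}$, where
\[
\Psi=c\bigl((1-s^2)r-1+\log(\kappa^2c/\beta)\bigr).
\]
As $s\to0$ and $r\to r_0$, we have $\Psi\to\tau+\beta+c\log(\kappa^2\Phi)>\tau+\beta$. For suitable $s$ and $r$, a union bound over the $e^{(\tau+\beta+o(1))kL}$ pairs $(T,z)$ finishes the proof.
\end{proof}

The last ingredient shows that, on decaying signals, this property makes the estimates of Algorithm \ref{alg:sd} improve at a fixed pace.

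\begin{prop}\label{prop:iter}
Let $1\le m<k$ and $q\ge1$ be integers with $k+2q<N$. Suppose that $A$ has $\mathrm{NSP}(k-m,m+2q,\kappa)$ with $\kappa<1$, and let $\theta\le(1-\kappa)mq/(24k^2)$. Then Algorithm \ref{alg:sd} recovers every $x\in\mathcal D(m,\theta)$ in $\lceil k/q\rceil$ steps.
\end{prop}

\begin{proof}
Consider one step, with estimate $T$ and solution $x+h$. Let $M$ index the $m+2q$ largest entries of $x$ outside $T$, and put $W=(T\cup M)^c$. Optimality gives $\|h_W\|_1\le\|h_M\|_1+2\|x_W\|_1$, so $\|h_W\|_1\le2\|x_W\|_1/(1-\kappa)$. Cover $T\cup M$ by at most $2k/m$ subsets of size $m+2q$. By the null space property, $h$ has $\ell_1$ norm at most $\|h_W\|_1$ on each of them. Hence
\begin{equation}\label{eq:stab}
\|h\|_1\le C\|x_W\|_1,\qquad C=\frac{6k}{(1-\kappa)m}.
\end{equation}

Let $\sigma(p)=\sum_{i>p}|x(i)|$. We prove by induction that $\|x^{(j)}-x\|_1\le C\sigma(m+jq)$, which implies the result. The case $j=1$ follows from \eqref{eq:stab}.

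Assume the bound for $j$, put $p=m+jq$, and let $T$ be the estimate computed from $x^{(j)}$. If $\sigma(p)=0$, then $x^{(j)}=x$. In that case $T$ misses at most $m$ indices of $\supp(x)$, and $x^{(j+1)}=x$ by \eqref{eq:stab}.

Otherwise, let $a=|x(p-m)|>0$. The decay gives $\|x^{(j)}-x\|_1\le Ck\theta a\le qa/4$. Call an index \emph{bad} if the error there exceeds $a/4$. There are at most $q$ bad indices, and there are two cases.

Suppose first that, among the $p-m$ largest entries of $x$, the set $T$ misses only bad indices. Then it misses at most $m+2q$ of the $p+q$ largest. So $\|x_W\|_1\le\sigma(p+q)$, as required.

Suppose instead that $T$ misses one of these $p-m$ indices that is not bad. Then $|x^{(j)}_i|\ge3a/4$ for all $i\in T$, so every index of $T\setminus\supp(x)$ is bad. Thus $T$ misses at most $m+q$ indices of $\supp(x)$, and $x^{(j+1)}=x$.
\end{proof}

\subsection{Proofs of the thresholds}

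\begin{proof}[Proof of Theorem \ref{thm:acc}]
Put $t=k$ and $m=k-s_0$. For (i), Proposition \ref{prop:nsp} gives $\mathrm{NSP}(t,m,1)$. With $M=\supp(x)\setminus T$, every nonzero $h\in\ker A$ satisfies
\[
\|(x+h)_{T^c}\|_1\ge\|x_{T^c}\|_1-\|h_M\|_1+\|h_{(T\cup M)^c}\|_1>\|x_{T^c}\|_1.
\]
For (ii), apply Proposition \ref{prop:low} with $f=m$, $b_i=m^{-1/2}$ and $\xi_i=2$. The condition $f\le t/2$ is exactly $s_0\ge k/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
For (i), choose $\delta>0$ and $\kappa<1$ with $\kappa^2\Phi(c;1-\beta,\beta+2\delta)>1$. Apply Propositions \ref{prop:nsp} and \ref{prop:iter} with $q=\lceil\delta k\rceil$. They allow
\begin{equation}\label{eq:theta}
\theta=(1-\kappa)\beta\delta/24,\qquad R=\lceil1/\delta\rceil.
\end{equation}

For (ii), apply Proposition \ref{prop:low} with $t=k-m$, $f=0$, $b_i=m^{-1/2}$ and $\xi_i=(4/\theta)^i$. We have $\xi_i+1\le\theta(\xi_{i+1}-1)$ and $1\le\theta(\xi_1-1)$. So the signal lies in $\mathcal D(m,\theta)$, and $T$ indexes its $k-m$ largest entries. A scheme without an initial estimate is a scheme that ignores $T$.

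For (iii), let $r_1=(\beta/e)e^{(1-\beta)/e}<1$. Then $I(r_1)=r_1+\log(1/\beta)-(1-\beta)/e>\beta/e$. At $c=e$ this gives $r_0>r_1$, so $\Phi(e;1-\beta,\beta)=r_0/r_1>1$. Finally, let $c<e$. Proposition \ref{prop:low} with $t=0$, $m=k$ and $b_i=k^{-1/2}$ gives a $k$-sparse signal that is not the unique $\ell_1$ minimizer. This property depends only on the support and signs, so it passes to a signal in $\mathcal D(m,\theta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:geo}]
For recovery, take $\beta=\delta=3\log\lambda/\lambda$ and $\kappa=1/2$. The class is contained in $\mathcal D(\lceil\beta k\rceil,\lambda^{-3})$, and $\lambda^{-3}$ is below the value of $\theta$ in \eqref{eq:theta} for large $\lambda$. At $c=(1+\epsilon)/\log\lambda$, we have $r_0\to1$ and $\Phi(c;1-\beta,3\beta)=\lambda^{\epsilon/(1+\epsilon)+o(1)}\to\infty$ as $\lambda\to\infty$. Hence the proof of Theorem \ref{thm:dec}(i) applies.

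For failure, apply Proposition \ref{prop:low} with $m=\lceil k/\lambda\rceil$, $t=k-m$, $f=0$, $b_i\propto e^{-\lambda i/k}$ and $\xi_i=(4e^{\lambda/k})^i$. The resulting signal lies in the class. Here $\tau=1-1/\lambda$ and $\beta=(1-e^{-2})/(2\lambda)$. At $c=(1-\epsilon)/\log\lambda$, we get $\Phi\le(c/\beta)\lambda^{-\tau/(1-\epsilon)}\to0$. The other values of $c$ follow because $\Phi$ is increasing.
\end{proof}

\section{Numerical values}\label{sec:num}

Eliminating $r_0$ shows that $c_*(\tau,\beta)$ is the solution of
\[
\beta(e^{\tau/c}-1)+c\log\frac c{e\beta}=\tau\qquad\text{with}\quad\beta e^{\tau/c}<c.
\]
Table \ref{tab} lists the resulting limits of $n/(k\log(N/k))$. They are evaluations of this formula and do not come from simulations. For comparison, the constant for $\ell_1$ minimization is $2e\approx5.44$.

\begin{table}[h]\centering
\begin{tabular}{lcccc}\hline
$\beta$ & $0.5$ & $0.25$ & $0.1$ & $0.01$\\\hline
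Accuracy $1-\beta$, sufficient condition of \cite{MS} & $8.00$ & $5.83$ & $4.19$ & $2.61$\\
Accuracy $1-\beta$, threshold $2c_*(1,\beta)$ & $3.83$ & $2.39$ & $1.44$ & $0.63$\\
Fast decay every $\beta k$ entries, threshold $2c_*(1-\beta,\beta)$ & $3.31$ & $2.16$ & $1.36$ & $0.62$\\\hline
\end{tabular}
\caption{Leading constants for uniform recovery in the regime \eqref{eq:regime}.}\label{tab}
\end{table}

The thresholds fall slowly with $\beta$. Raising the accuracy from $90\%$ to $99\%$ leaves ten times fewer indices to find, but it lowers the number of measurements only by a factor of about $2.3$.

\end{document}
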